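# The VC-Dimension of Unions of Disjoint High Dimensional Boxes over the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beimel and Kushilevitz [3] learn unions of $t$ disjoint axis-parallel boxes in $\Re^n$ from random examples and membership queries, using hypotheses of VC-dimension $O(n^3t^3)$. We ask how far this quantity can be reduced. Over $\{0,1\}^n$ the class has VC-dimension $O(nt)$. We prove that over the reals its VC-dimension is $\Omega(nt\log n)$ for $n\le t^{1-\gamma}$, where $\gamma>0$ is any constant. Thus, for $t^{\gamma}\le n\le t^{1-\gamma}$ the VC-dimension is $\Theta(nt\log t)$, as it is for boxes that may intersect. In this range every learning algorithm with error at most $1/10$ needs $\Omega(nt\log t)$ examples and queries in total. Some restriction on $n$ is necessary on both sides: the VC-dimension is always $O(nt\log(n\log t)\log\log t)$, and it is $\Theta(nt)$ for $n\ge t\log t$.

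**Keywords:** Computational learning, VC-dimension, Lower bounds, Membership queries, Disjoint boxes.

## 1 Introduction

Unions of boxes are among the most studied geometric concept classes (e.g., [3, 4, 5]). When the dimension is high, disjointness of the boxes is a valuable promise. Unions of arbitrary boxes include all DNF formulae, whereas unions of $t$ *disjoint* boxes in $\Re^n$ can be learned with membership queries in time polynomial in $n$ and $t$ [3]. The algorithm of [3] fits its sample with a hypothesis from a class of VC-dimension $O(n^3t^3)$, and this bound determines its sample size.

The limit on improving such a result is $d(n,t)$, the VC-dimension of the target class itself. A hypothesis class that can fit every sample has VC-dimension at least $d(n,t)$, and a learning algorithm with small constant error makes $\Omega(d(n,t))$ oracle calls. Clearly $d(n,t)=\Omega(nt)$, and the general bound on unions [5] gives $d(n,t)=O(nt\log t)$. We know of no better published bounds. One might expect the first to be the truth. It is the number of parameters, it is an upper bound over $\{0,1\}^n$, and the standard example that requires the logarithm uses boxes that all contain a common point.

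In this work we show that in high dimension the second bound is the truth. Specifically: (1) for every constant $\gamma>0$ and all $2\le n\le t^{1-\gamma}$,
$$d(n,t)=\Omega(nt\log n),$$
so $d(n,t)=\Theta(nt\log t)$ for $t^\gamma\le n\le t^{1-\gamma}$; and (2) for all $n$ and all $t\ge4$,
$$d(n,t)=O\Big(nt\cdot\min\Big\{\log(n\log t)\log\log t,\ \log\Big(2+\frac{t\log t}{n}\Big)\Big\}\Big).$$
The VC-dimension per parameter, $d(n,t)/nt$, is therefore not monotone in the dimension. It is $O((\log\log t)^2)$ when $n$ is at most polylogarithmic in $t$. It is $\Theta(\log t)$ when $n=t^\alpha$ for any fixed $0<\alpha<1$. It is $\Theta(1)$ when $n\ge t\log t$.

To obtain the logarithm, we let polynomially many boxes compete for each point. The difficulty is to keep the competitors disjoint however the points are divided among them. We give each competitor for a point $p$ its own small set of coordinates, in which its rivals lie entirely at or beyond $p$. A box that stops short of $p$ in one of these coordinates is then disjoint from the rivals. Since only $n$ coordinates are available, each must play this role for many boxes at once. We arrange this using an error-correcting code and a design in the sense of Nisan and Wigderson [9]. To make $t$ almost linear in $n$, we glue many copies of the configuration along lines whose directions lie on a sphere, a device of Behrend [2] and of Ruzsa and Szemerédi [11].

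The VC-dimension of unions has been studied mostly without a disjointness requirement. Eisenstat and Angluin [7] showed that the bound of [5] is tight for abstract classes. The work closest to ours is by Csikós, Mustafa and Kupavskii [6]. They prove a lower bound of $\Omega(nt\log t)$ for unions of halfspaces with $n\ge4$, by first proving it for boxes with a corner at the origin. Their proof rests on a configuration of Pach and Tardos [10] and of Kupavskii, Mustafa and Pach [8], which we also use (Lemma 3.1). By (2), no example of that strength exists for disjoint boxes in fixed dimension. Point sets that span many disjoint boxes are studied under the name of separation dimension [1, 14], mainly for boxes spanned by two points. Black et al. [4] show that learning a partition of $m$ points into $t$ disjoint boxes can take $\Omega(tn'\log(m/tn'))$ queries, where $n'=\min\{n,\log t\}$. That logarithm reflects the number of points per box, and it does not yield a large shattered set.

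## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$. Logarithms are to base 2.

### 2.1 Learning Models

In the PAC+MQ model [16] there is a target function $f$ from a known class and an unknown distribution $\mathcal D$ on its domain. An *oracle call* either returns $\langle x,f(x)\rangle$ for a fresh $x$ drawn from $\mathcal D$, or returns $f(z)$ for a point $z$ chosen by the algorithm. With probability at least $1-\delta$, the algorithm must output a hypothesis that differs from $f$ on a set of probability less than $\epsilon$. Our lower bound puts no restriction on the running time or on the form of the hypothesis.

### 2.2 VC-dimension

A class of sets *shatters* $S$ if every subset of $S$ is the intersection of $S$ with a member of the class. Its *VC-dimension* is the largest size of a shattered set. Let $\Phi(m,d)=\sum_{i\le d}\binom mi$. We use the standard estimates
$$\Phi(m,m/10)<2^{m/2},\qquad \Phi(m,m/100)\le2^{m/10},\qquad \Phi(m,d)\le(em/d)^d\ \ (1\le d\le m).$$

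**Theorem 2.1 [12, 5]** *Let $\mathcal F$ be a class of VC-dimension $d\ge1$. Then $\mathcal F$ has at most $\Phi(m,d)$ distinct intersections with any set of $m$ points. The unions of at most $r$ members of $\mathcal F$ form a class of VC-dimension $O(dr\log(2r))$.*

### 2.3 Classes of Boxes

A *box* in $\Re^n$ is a product of $n$ closed bounded intervals, which may be single points. Let $d(n,t)$ be the VC-dimension of the class of unions of at most $t$ pairwise disjoint boxes in $\Re^n$. It is nondecreasing in both arguments. Placing two shattered sets far apart gives $d(n,t+t')\ge d(n,t)+d(n,t')$. Single boxes have VC-dimension $2n$, so
$$2nt\le d(n,t)=O(nt\log(2t)).\tag{1}$$

Only the order of the values on each axis matters. We therefore call any function from a finite set $X$ to a linearly ordered set a *coordinate* on $X$. A list of $n$ coordinates maps $X$ to $\Re^n$, by replacing values with their ranks. A coordinate *separates* two sets if its values on one are all smaller than its values on the other. In that case their bounding boxes are disjoint.

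**Definition 2.2 [Isolation]** *A list of coordinates on $X$* isolates *a family of nonempty subsets of $X$ if (i) every two disjoint members of the family are separated by some coordinate, and (ii) every member is separated, by some coordinate, from each single element outside it.*

## 3 Colors, Words and Lines

In this section we prepare three ingredients. The colors supply the logarithmic factor, the words keep the boxes disjoint, and the lines reduce the number of boxes.

### 3.1 Colors

The next lemma is a form of the construction of [10, 8, 6]. We include its short proof.

**Lemma 3.1** *Let $s\ge1$, $L=2^s$ and $P=sL/2$. There are a set $\Pi$ of $P$* colors *and functions $\pi_1,\dots,\pi_4:\Pi\to[P]$ with the following property. Call $Z\subseteq\Pi$* closed *if for every $c\notin Z$ there is a $j$ such that $\pi_j(c)>\pi_j(c')$ for all $c'\in Z$. Then every $E\subseteq\Pi$ contains a closed set of size at least $|E|/L$.*

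**Proof:** Let $\Pi$ be the set of edges of the cube $\{0,1\}^s$. For vertices $\alpha,\beta$, consider the path from $\alpha$ to $\beta$ that corrects the bits from left to right. Let $Z(\alpha,\beta)$ be the set of edges on which this path changes a 0 to a 1.

Take the edge in direction $i$ whose other bits are $w_1,\dots,w_{i-1},w_{i+1},\dots,w_s$. It belongs to $Z(\alpha,\beta)$ exactly when $\beta$ begins with $w_1\cdots w_{i-1}1$ and $\alpha$ ends with $0w_{i+1}\cdots w_s$. Read $\beta$ as a binary number from the left and $\alpha$ as a binary number from the right. The two conditions then say that $\beta\in[l_1,r_1]$ and $\alpha\in[l_2,r_2]$, for intervals depending only on the edge. Equivalently,
$$(l_1,-r_1,l_2,-r_2)\le(\beta,-\beta,\alpha,-\alpha)$$
entrywise. Let $\pi_j$ be the rank of the $j$th entry on the left among the values this entry takes on $\Pi$. Then every $Z(\alpha,\beta)$ is closed.

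Given $E$, put a token on each of the $L$ vertices. In round $i=1,\dots,s$, exchange the tokens at the two ends of each edge of $E$ in direction $i$. Every token follows a path of the above kind and uses only edges of $E$. Every edge of $E$ is crossed from 0 to 1 by some token. Thus $E$ is a union of $L$ closed sets. $\square$

### 3.2 Words

Let $g$ be a positive integer. We make no attempt to optimize constants, and set
$$s=20g,\qquad h=10s,\qquad k=2^{67}h,\qquad M=2^{2s+7},\qquad N=\lfloor 2^{9s}/P\rfloor,$$
with $L$, $P$ and $\Pi$ as in Lemma 3.1. Note that $P\le2^{2s}$. A Hamming ball of radius $2g=h/100$ in $\{0,1\}^h$ has at most $2^s$ elements.

We first choose sets $H_1,\dots,H_M\subseteq[k]$ of size $h$ such that
$$|H_a\cap H_b|\le g\qquad(a\ne b).$$
This is done greedily, as in [9]. Identify $[k]$ with $[h]\times[2^{67}]$ and use graphs of functions. A random graph meets a fixed one in $g$ or more elements with probability at most $\binom hg2^{-67g}\le2^{-47g}\le1/M$. So another set can be added as long as fewer than $M$ have been chosen. We call the indices $a\in[M]$ *types*.

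Next we choose a code $C\subseteq\{0,1\}^h$ with $NP$ codewords, any two at distance greater than $g$. It exists because a maximal code with this distance has at least $2^{h-s}=2^{9s}$ codewords. Name the codewords $v_{i,c}$, where $i\in[N]$ is the *block* and $c\in\Pi$ is the color. Since $2^{9s-1}\le NP\le2^{9s}$, the number $D=M|C|/2^h$ satisfies
$$64L\le D\le128L.\tag{2}$$

A *word* is an element $y\in\{0,1\}^k$. Let $r_1,\dots,r_M\in\{0,1\}^h$ be shifts, to be fixed in Lemma 3.3, and write $y^a=y|_{H_a}\oplus r_a$. We will repeatedly use the following fact: if $a\neq b$, then changing $y$ inside $H_b$ changes at most $g$ bits of $y^a$.

**Definition 3.2 [Fibers]** *A* fiber of type $a$ *is the set of the $|C|$ words $y$ that have prescribed values outside $H_a$ and satisfy $y^a\in C$. A word $y$* touches *a pair $(a,v)\in[M]\times C$ if $y^a$ is within distance $g$ of $v$. Let $F$ be a fiber of type $a$. A type $b\ne a$* disturbs *block $i$ in $F$ if some word of $F$ touches $(b,v_{i,c})$ for some $c$. The fiber $F$ is* good *if each block is disturbed in $F$ by at most one type.*

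There are $M2^{k-h}$ fibers, and on average a word lies in $D$ of them.

**Lemma 3.3** *The shifts can be chosen so that the set $Y$ of words lying in at least $16L$ good fibers has size at least $2^{k-1}$.*

**Proof:** We first show that, for any shifts, at most $1/16$ of the fibers are not good. Fix a type $a$ and draw a uniformly random word $y$. Let $F$ be the fiber of type $a$ that agrees with $y$ outside $H_a$; it is uniform among the fibers of this type. If $b$ disturbs block $i$ in $F$, then $y^b$ is within distance $2g$ of a codeword of block $i$.

Fix distinct types $b,b'\ne a$ and condition on $y^b$. At most $2^s$ blocks have a codeword within distance $2g$ of $y^b$. At most $2^s\cdot P\cdot2^s$ strings are within distance $2g$ of the codewords of these blocks. At least $h-g$ bits of $y^{b'}$ are still uniform. Hence $b$ and $b'$ disturb a common block with probability at most $2^{2s}P\,2^{g-h}$. Summing over $b,b'$, the probability that $F$ is not good is at most
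$$M^2\,2^{4s}\,2^{g-h}=2^{14-39g}\le1/16 .$$
So on average a word lies in at most $D/16$ fibers that are not good. By Markov's inequality, at most a quarter of the words lie in more than $D/4$ such fibers.

Now choose the shifts independently and uniformly. The number of fibers containing a fixed word is then binomial with mean $D$. By Chebyshev's inequality it is less than $D/2$ with probability at most $4/D\le1/4$. Fix shifts for which at most a quarter of the words lie in fewer than $D/2$ fibers. Then at least half of the words lie in at least $D/4\ge16L$ good fibers. $\square$

**Lemma 3.4** *The fibers are isolated by at most $M^2$ coordinates on $\{0,1\}^k$.*

**Proof:** The values of the coordinates below are ordered arbitrarily.

For each type $a$, take the coordinate that records the bits of $y$ outside $H_a$ and whether $y^a\in C$. Every fiber of type $a$ is a level set of this coordinate. This gives condition (ii), and also condition (i) for fibers of the same type.

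For each unordered pair of types $a\ne b$ we define one more coordinate $X_{ab}$. Suppose that $y^a\in C$. A *$b$-repair* of $y$ is a word $\tilde y$ that agrees with $y$ outside $H_a\cap H_b$ and satisfies $\tilde y^b\in C$. There is at most one, because the distance of $C$ exceeds $g$. If it exists, let $X_{ab}(y)$ be the restriction of $\tilde y$ to the complement of the symmetric difference $H_a\triangle H_b$. Otherwise let $X_{ab}(y)$ be a special symbol $\perp_a$. If $y^b\in C$, define $X_{ab}(y)$ symmetrically, using the $a$-repair and a different symbol $\perp_b$. When both cases apply, $y$ is its own repair in both and the definitions agree. On the remaining words the value is arbitrary.

The existence of the $b$-repair, and its bits in $H_a\cap H_b$, depend only on the bits of $y$ in $H_b\setminus H_a$. Hence $X_{ab}$ is constant on each fiber $F$ of type $a$. Likewise it is constant on each fiber $F'$ of type $b$. It remains to show that $F$ and $F'$ intersect if the two constants are equal.

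In that case take $y\in F$ and $z\in F'$. The $b$-repair $\tilde y$ and the $a$-repair $\tilde z$ exist, and they agree outside $H_a\triangle H_b$. Let $x$ be the word that agrees with $\tilde z$ on $H_a$, with $\tilde y$ on $H_b$, and with both elsewhere. Then $x^a\in C$ and $x$ agrees with $y$ outside $H_a$, so $x\in F$. Symmetrically, $x\in F'$. $\square$

### 3.3 Lines

Let $\kappa$ and $q$ be positive integers, and let $U_0\subseteq[q]^\kappa$ be a nonempty set of vectors of equal Euclidean length. The vectors of $U=U_0\times U_0$ also have equal length, so
$$\langle u-u',u\rangle>0\qquad\text{for distinct }u,u'\in U.\tag{3}$$
A *line* is a pair $\ell=(o,u)$ with origin $o\in[\kappa Mq]^{2\kappa}$ and *direction* $u\in U$. For a type $a$ let $\ell(a)=o+au$. This point lies in $W_0\times W_0$, where $W_0=[(\kappa+1)Mq]^\kappa$. The set $\Lambda$ of all lines satisfies
$$|\Lambda|=(1+1/\kappa)^{-2\kappa}\,|W_0|^2|U|\ge|W_0|^2|U|/8.\tag{4}$$
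A *pencil of type $a$* is a nonempty set of the form $\{\ell:\ell(a)=w\}$. Distinct lines of a pencil have distinct directions.

**Lemma 3.5** *The pencils are isolated by $2M|W_0|$ coordinates on $\Lambda$.*

**Proof:** For each type $a$, each $j\in\{1,2\}$ and each $x\in W_0$, take the indicator that the $j$th half of $\ell(a)$ equals $x$. Condition (ii) is immediate.

Suppose that the pencils $\{\ell:\ell(a)=w\}$ and $\{\ell:\ell(b)=w'\}$ are disjoint. The first halves of $o$ and $u$ can be chosen independently of their second halves. So for some $j$, no line satisfies both equations in the $j$th half. The indicator given by $a$, $j$ and the $j$th half of $w$ is then 1 on the first pencil and 0 on the second. $\square$

## 4 The Lower Bound

In this section we combine the three ingredients. A *point* is a pair $(y,\ell)$ of a word and a line. A *group of type $a$* is a set $G=F\times K$, where $F$ is a good fiber and $K$ is a pencil, both of type $a$. Each group will contribute at most one box. Distinct groups of the same type are disjoint, and the number of groups is at most
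$$t_0=M2^{k-h}|W_0|^2 .$$

A group $G=F\times K$ of type $a$ is partitioned into *slots*, one for each block $i$ and each line $\ell\in K$. The slot contains, for each $c\in\Pi$, the unique point $(y,\ell)\in G$ with $y^a=v_{i,c}$. We say that this point has color $c$ in the slot. A set $A\subseteq G$ is *admissible* if, in every slot of $G$, the colors of the points of $A$ form a closed set.

We use two kinds of coordinates. The first kind consists of the coordinates of Lemmas 3.4 and 3.5, applied to $y$ and to $\ell$ respectively. They isolate the groups, since two product sets are disjoint only if they are disjoint in one factor. The second kind is defined as follows.

**Definition 4.1 [Switches]** *For each block $i\in[N]$, direction $u\in U$, signs $\sigma,\tau\in\{-1,1\}$ and index $j\in[4]$ there is a coordinate $X_{i,u,\sigma,\tau,j}$, whose values are lexicographically ordered triples. Given a point $(y,\ell)$, every pair $(a,v_{i,c})$ that $y$ touches* contributes *the triple*
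$$\big(\sigma a,\ \ \tau\langle\ell(a),u\rangle,\ \ \rho\big),\qquad
\rho=\begin{cases}
0&\text{if the direction of $\ell$ is not $u$,}\\
\pi_j(c)&\text{if it is $u$ and } y^a=v_{i,c},\\
P&\text{if it is $u$ and } y^a\ne v_{i,c}.
\end{cases}$$
*The value of the coordinate is the largest contribution, or $-\infty$ if there is none.*

Altogether, the number of coordinates is at most
$$n_0=16N|U|+M^2+2M|W_0| .$$
The next lemma is the main step. It says that a group which declines a point is separated from every other group containing that point.

**Lemma 4.2** *Let $A$ be an admissible subset of a group $G$, and let $p\in G\setminus A$. Then some coordinate separates $A$ from $p$. Moreover, if $G'$ is any other group containing $p$, then some coordinate separates $A$ from $G'$.*

**Proof:** Let $G=F\times K$ have type $a$, and let $p=(y_*,\ell_*)$. Write $y_*^a=v_{i,c}$ and $w=\ell_*(a)$, and let $u$ be the direction of $\ell_*$.

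The colors of $A$ in the slot of $p$ form a closed set $Z$ that does not contain $c$. Choose $j$ such that $\pi_j(c)>\pi_j(c')$ for all $c'\in Z$. Since $F$ is good, at most one type disturbs block $i$ in $F$. Choose $\sigma$ so that this type $a'$, if it exists, satisfies $\sigma a'<\sigma a$. For either sign $\tau$, consider
$$X=X_{i,u,\sigma,\tau,j}\qquad\text{and}\qquad\theta=\big(\sigma a,\ \tau\langle w,u\rangle,\ \pi_j(c)\big).$$

We claim that $X<\theta$ on $A$. Let $(y,\ell)\in A$ and consider any contribution to $X(y,\ell)$. If it comes from a type $a'\ne a$, then $a'$ disturbs block $i$ in $F$, so its first entry is smaller than $\sigma a$. Otherwise it comes from a pair $(a,v_{i,c'})$. Since $y^a\in C$ and the distance of $C$ exceeds $g$, we have $y^a=v_{i,c'}$. Also $\ell(a)=w$, so the first two entries equal those of $\theta$. If the direction of $\ell$ is not $u$, the third entry is $0<\pi_j(c)$. If the direction is $u$, then $\ell=\ell_*$ and $c'\in Z$, so the third entry is $\pi_j(c')<\pi_j(c)$. This proves the claim.

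The pair $(a,v_{i,c})$ contributes exactly $\theta$ to $X(p)$. Hence $X$ separates $A$ from $p$.

Now let $G'$ be another group containing $p$. Its type $b$ differs from $a$. Take $\tau$ to be the sign of $b-a$. We claim that $X\ge\theta$ on $G'$. Let $(y,\ell)\in G'$, and let $u'$ be the direction of $\ell$. The word $y$ agrees with $y_*$ outside $H_b$, so it touches $(a,v_{i,c})$. Furthermore $\ell(b)=\ell_*(b)$, which gives $\ell(a)=w+(b-a)(u-u')$. The contribution of $(a,v_{i,c})$ therefore has first entry $\sigma a$ and second entry
$$\tau\langle w,u\rangle+|b-a|\,\langle u-u',u\rangle .$$
If $u'\ne u$, this exceeds the second entry of $\theta$ by (3). If $u'=u$, the second entries are equal and the third entry is $\pi_j(c)$ or $P$. In both cases the contribution is at least $\theta$. Thus $X$ separates $A$ from $G'$. $\square$

**Lemma 4.3** *Let the sets $A_G\subseteq G$, one for each group $G$, be admissible and pairwise disjoint. Then the bounding boxes of the nonempty sets $A_G$ are pairwise disjoint, and the only points in the bounding box of $A_G$ are those of $A_G$.*

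**Proof:** A point outside $G$ is separated from $A_G$ because the groups are isolated. A point of $G\setminus A_G$ is separated from $A_G$ by Lemma 4.2.

Consider two groups $G\ne G'$. If they are disjoint, then they are separated, again by isolation. Otherwise they share a point $p$, which is missing from at least one of $A_G$ and $A_{G'}$, say from $A_G$. By Lemma 4.2, $A_G$ is separated from $G'$, and hence from $A_{G'}$. $\square$

It remains to show that many sets of points are disjoint unions of admissible sets.

**Lemma 4.4** $\ d(n_0,t_0)\ge2^{-16}\cdot t_0\cdot N|U|\cdot s$.

**Proof:** Let $S=Y\times\Lambda$, with $Y$ as in Lemma 3.3, and let $m=|S|$. Every line lies in one pencil of each type. So every point of $S$ lies in at least $16L$ groups, and thus in at least $16L$ slots.

Let $T\subseteq S$. Go over the slots of all the groups in any order. At each slot, let $E$ be the set of colors of its points that belong to $T$ and are still unassigned. By Lemma 3.1, $E$ contains a closed set of size at least $|E|/L$. Assign the corresponding points to the group of the slot. The resulting sets $A_G$ are admissible and pairwise disjoint. Let $R$ be the set of points of $T$ that are never assigned. By Lemma 4.3, $T\setminus R$ is cut out of $S$ by at most $t_0$ disjoint boxes.

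A point of $R$ is counted in $E$ at each of its slots. Therefore
$$|T\setminus R|\ge\frac1L\sum_{\text{slots}}|E|\ge16|R| ,$$
and in particular $|R|\le m/10$.

So every subset of $S$ differs in at most $m/10$ points from a set that is cut out by the class. The class therefore cuts out at least $2^m/\Phi(m,m/10)>\Phi(m,m/10)$ subsets of $S$. By Theorem 2.1, $d(n_0,t_0)>m/10$.

Finally, (2) gives $2^h/M=NP/D\ge Ns/256$. Together with Lemma 3.3 and (4), this gives
$$\frac m{10}\ge\frac{2^k|W_0|^2|U|}{160}=\frac{t_0|U|}{160}\cdot\frac{2^h}{M}\ge\frac{t_0N|U|s}{40960}.\qquad\square$$

**Theorem 4.5** *For every $0<\gamma<1$ there is a constant $c_\gamma>0$ such that*
$$d(n,t)\ge c_\gamma\,nt\log n\qquad\text{whenever }2\le n\le t^{1-\gamma}.$$
*In particular, $d(n,t)=\Theta(nt\log t)$ for $t^\gamma\le n\le t^{1-\gamma}$.*

**Proof:** The implied constants in this proof depend only on $\gamma$. By (1) we may assume that $n$ is larger than any constant depending on $\gamma$.

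Let $\eta=\gamma/10$ and $\kappa=\lceil1/\eta\rceil+2$. Let $g$ be the largest integer for which $2^k\le n^\eta$ and $M^\kappa\le n^\eta$. Both $k$ and $\log M$ are $\Theta(g)$, so $g\ge1$ and $s=\Omega(\log n)$. Also $M,N\le2^h\le n^\eta$.

Let $\nu=\lfloor\sqrt{n/(32N)}\rfloor$ and $q=\lceil(\kappa\nu)^{1/(\kappa-2)}\rceil$. The squared length takes at most $\kappa q^2$ values on $[q]^\kappa$, so at least $q^{\kappa-2}/\kappa\ge\nu$ vectors have the same length. Let $U_0$ consist of exactly $\nu$ of them. Then $N|U|=N\nu^2=\Omega(n)$ and $16N|U|\le n/2$. Moreover,
$$|W_0|=O\big(M^\kappa\nu^{\kappa/(\kappa-2)}\big)=O\big(n^{1/2+2\eta}\big).$$
It follows that, for large $n$,
$$n_0\le n/2+O\big(n^{1/2+3\eta}\big)\le n\qquad\text{and}\qquad t_0\le2^k|W_0|^2=O\big(n^{1+5\eta}\big)\le n^{1+\gamma}\le t .$$
Taking $\lfloor t/t_0\rfloor\ge t/(2t_0)$ distant copies of the construction, Lemma 4.4 gives
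$$d(n,t)\ge\frac{t}{2t_0}\,d(n_0,t_0)=\Omega(t\cdot N|U|\cdot s)=\Omega(nt\log n).$$
If $n\ge t^\gamma$, this matches the upper bound in (1). $\square$

Membership queries do not circumvent the bound. The argument is standard (cf. [15]).

**Corollary 4.6** *Fix $0<\gamma<1$ and let $2\le n\le t^{1-\gamma}$. Every PAC+MQ algorithm that learns unions of at most $t$ disjoint boxes in $\Re^n$, with $\epsilon\le1/10$ and $\delta\le1/2$, makes $\Omega(nt\log n)$ oracle calls in the worst case.*

**Proof:** Let $\mathcal D$ be uniform on a shattered set of size $d=d(n,t)$. Fix one target for each of the $2^d$ labelings, and choose among them uniformly. Suppose that the algorithm makes at most $Q$ calls. Fix its coins and the sequence of unlabeled examples. Each call then reveals one bit, so there are at most $2^Q$ possible outputs. Each output has error less than $\epsilon$ for at most $\Phi(d,d/10)<2^{d/2}$ labelings. The success probability is therefore at most $2^{Q-d/2}$, which forces $Q\ge d/2-1$. $\square$

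**Remark 4.7** For constant $\epsilon$ and $\delta$, and with unlimited computation, $O(d(n,t))$ random examples suffice [5]. So Corollary 4.6 is tight for $t^\gamma\le n\le t^{1-\gamma}$. In the same range, no choice of hypotheses that can fit every sample reduces the VC-dimension $O(n^3t^3)$ in the analysis of [3] below $\Omega(nt\log t)$. Over $\{0,1\}^n$, in contrast, the class has at most $(3^n+1)^t$ members, and $O(nt)$ examples suffice.

## 5 Low and Very High Dimension

In this section we show that the factor $\log t$ disappears on both sides of the range of Theorem 4.5. Let $S$ be a shattered set of size $m=d(n,t)$. For each $T\subseteq S$, fix a partition of $T$ into at most $t$ nonempty parts $T_j$ whose bounding boxes $B_j$ are pairwise disjoint and satisfy $B_j\cap S=T_j$. In both proofs we give a short description of these boxes, and hence of $T$.

The first proof combines dyadic subdivision of the axes, which underlies the divide-and-conquer bounds of [1, 14], with backwards analysis [13].

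**Theorem 5.1** *For all $n\ge1$ and $t\ge4$, $\ d(n,t)=O(nt\log(n\log t)\log\log t)$.*

**Proof:** Let $\mu=\log(n\log t)$. By (1) we may assume that $n\le t$, and we have $m=O(nt\log t)$. Replace values by ranks, so that $S\subseteq[m]^n$.

An interval of positive integers has a unique element divisible by the highest power of two, say $2^v$. Call this element its *center*, and call $v$ its *level*. The center is an odd multiple of $2^v$, and every element of the interval is at distance less than $2^v$ from it. Hence any element of the interval, together with the level, determines the center. The center of a box is the point formed by the centers of its $n$ sides.

The description starts with a subset of $S$ containing one point from each $T_j$. This takes $O(\log\Phi(m,t))=O(t\mu)$ bits, and we number the parts according to these points. Next come the levels of all the sides of all the boxes, which take $O(nt\log\log m)=O(nt\mu)$ bits. The decoder now knows the center of every $B_j$.

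The decoder maintains boxes $B'_j\subseteq B_j$, where $B'_j$ initially consists of the center of $B_j$. We scan $S$ in a fixed order. A point $p\in T_j$ that lies outside the current $B'_j$ is a *growth point*, and it enlarges $B'_j$ to the bounding box of $B'_j\cup\{p\}$. At the end $B'_j=B_j$. So it suffices to list the growth points and their indices $j$.

A growth point is specified by its distance $x$ in the scan from the previous one. This takes $2\lfloor\log x\rfloor+1\le x/2+4$ bits in a self-delimiting code. The total is at most $m/2$, plus $O(1)$ per growth point.

The index $j$ can be written in $O(\log t)$ bits, but there is a second way to specify it. Suppose that $p$ lies outside $B'_j$ in exactly $r\ge1$ coordinates. We write these coordinates and the levels of $B_j$ in them, using $O(r\mu)$ bits. Since $p\in B_j$, the decoder can replace these $r$ coordinates of $p$ by those of the center of $B_j$. The resulting point lies in $B'_j$. It identifies $j$, *because the boxes are disjoint*. So, apart from the $m/2$ bits above, a point of $T$ costs $O(\min\{\log t,r\mu\})$ bits, where $r=0$ if it is not a growth point.

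Now choose the order of the scan uniformly at random. The $i$th point of $T_j$ can lie outside $B'_j$ in a given coordinate only if it is the strict maximum or the strict minimum, in that coordinate, of the first $i$ points of $T_j$. This has probability at most $2/i$, so the expectation of $r$ is at most $2n/i$. Put $i_0=n\mu/\log t$. Up to a constant factor, the expected cost of $T_j$ is at most
$$\sum_{i\le|T_j|}\min\{\log t,\ n\mu/i\}\le n\mu\big(2+\ln(1+|T_j|/i_0)\big).$$
By concavity, the sum over $j$ is at most $nt\mu\,(2+\ln(1+m/(ti_0)))$. Since $m/(ti_0)=O(\log^2t)$, this is $O(nt\mu\log\log t)$.

Hence, for some order, the average length of the description over all $T\subseteq S$ is at most $m/2+O(nt\mu\log\log t)$. The descriptions form a prefix-free code for $2^m$ objects, so this average is at least $m$. Thus $m=O(nt\mu\log\log t)$. $\square$

**Theorem 5.2** *For all $n\ge1$ and $t\ge2$, $\ d(n,t)=O\big(nt\log(2+(t\log t)/n)\big)$. In particular, $d(n,t)=\Theta(nt)$ for $n\ge t\log t$.*

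**Proof:** Suppose first that $n\ge t\log t$. Record the number of boxes. For each pair of boxes, record a halfspace $\{x:x_i\le\theta\}$ that contains one and misses the other, and record which one it contains. Here $\theta$ can be taken to be the $i$th coordinate of a point of $S$. Finally, record a subset of $T$ of size at most $2nt$ that meets every facet of every $B_j$.

A recorded point belongs to $B_j$ exactly when it is on the side of $B_j$ for all the pairs involving $j$. Also, $B_j$ is the bounding box of its recorded points. So the record determines $T$, and
$$2^m\le(t+1)\,(2nm)^{t^2}\Big(\frac{em}{2nt}\Big)^{2nt}.$$
By (1) and the assumption on $n$, we have $t^2\log(2nm)=O(t^2\log n)=O(nt)$. Taking logarithms gives $m/nt\le2\log(m/nt)+O(1)$, so $m=O(nt)$.

If $n<t\log t$, let $t'=\max\{1,\lfloor n/\log t\rfloor\}$. Then $d(n,t')=O(nt')$, by the first case or because $t'=1$. A union of at most $t$ disjoint boxes is a union of $r=\lceil t/t'\rceil=O(1+(t\log t)/n)$ sets, each of which is a union of at most $t'$ disjoint boxes. Since $rt'\le2t$, Theorem 2.1 gives $d(n,t)=O(nt\log(2r))$. $\square$

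**Remark 5.3** Theorems 4.5 and 5.2 determine $d(n,t)$ up to a constant factor when $n=t^\alpha$, for every fixed positive $\alpha\ne1$. For $\log t\le n\le t^{o(1)}$, Theorem 5.1 shows that the lower bound $\Omega(nt\log n)$ is within a factor $O(\log\log t)$ of the truth. We do not determine the exact order in that range, nor in the range $t^{1-o(1)}\le n=o(t\log t)$.
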